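\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rs}{R^{\star}}
\newcommand{\Rl}{R^{\mathrm{lot}}}

\title{\bf Selection in the Presence of Implicit Bias:\\ Tight Bounds for Non-intersectional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who undervalues members of certain groups selects weaker candidates than they could, and lower-bound constraints are a common remedy. Mehrotra, Pradelski, and Vishnoi showed that, when two affected groups overlap, constraints on the groups alone cannot restore the optimal utility. They gave an instance in which only about $8/9$ of it is recovered, conjectured that this is the worst case for uniform utilities, and asked about other distributions and more groups. We answer these questions in the limit of many candidates. For two groups and uniform utilities, we replace their inequality by an exact formula, valid for all group sizes, biases, and selection rates. The constant $8/9$ is tight when half of the candidates are selected, but the overall worst case is $0.8799$ to four decimal places. For $p$ groups, the worst-case fraction is exactly $1/\binom{p}{\lfloor p/2\rfloor}$ over all distributions, and it is $\frac12+\Theta(\sqrt{p/2^p})$ for the uniform distribution. Even under mild bias, non-intersectional constraints can be asymptotically no better than a lottery as $p$ grows. Under strong bias, this is true of every family of $o(2^p)$ constraints.
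\end{abstract}

\section{Introduction}

Evaluations in hiring and admissions can systematically understate the merit of candidates from some social groups. Such implicit bias hurts these candidates, and it also hurts the institution that passes them over. Policies such as the Rooney Rule respond by requiring a minimum number of candidates from each affected group. Kleinberg and Raghavan \cite{KR} modeled bias as a multiplicative discount on a candidate's latent utility and showed that such a rule can raise the latent utility of the selection. Celis, Mehrotra, and Vishnoi \cite{CMV} showed that, for one affected group, a suitable lower bound recovers nearly all of the optimal utility.

With $p$ affected groups, the candidates fall into $2^p$ \emph{intersections}, and the discounts compound. Mehrotra, Pradelski, and Vishnoi \cite{MPV} proved that one lower bound per intersection still recovers nearly all of the utility, whereas one lower bound per group does not. Their impossibility theorem \cite[Theorem 3.1]{MPV} concerns two groups with bias parameters $\beta_1,\beta_2$ and utilities uniform on $[0,1]$. If an $\eta$ fraction of a large pool is selected and each intersection holds at least a $\rho$ fraction of the pool, then these \emph{non-intersectional} constraints recover at most the fraction
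\begin{equation}\label{eq:old}
1-\Big(\frac{\rho}{3}\min\{\eta,1-\eta\}(1-\beta_1)(1-\beta_2)\Big)^2
\end{equation}
of the optimal utility. The loss certified by \eqref{eq:old} never exceeds $1/576$. A separate analysis of one population gives a loss approaching $1/9$ \cite[Proposition 3.3]{MPV}. These bounds leave open the possibility that $p$ constraints are always a good substitute for $2^p$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\em How much utility do the best non-intersectional constraints recover, and how does this depend on the number of groups and on the distribution of utilities?}}
\end{center}

\subsection{Our Contributions}

We work in the model of \cite{MPV} and study the limit $\Rs$, as the pool grows, of the best fraction of the optimal utility that non-intersectional constraints achieve.

First, we compute $\Rs$ in closed form for every instance covered by \eqref{eq:old} (Theorem~\ref{thm:two}). This settles the conjecture of \cite{MPV} that $8/9$ is the worst case for uniform utilities. It holds for two groups if half of the pool is selected or if the intersections have equal sizes, and it fails in general (Corollary~\ref{cor:89}).

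Second, we determine the worst case for any number of groups. For every population, the infimum of $\Rs$ over distributions, biases, and selection rates equals the mass of the heaviest \emph{chain} of intersections (Theorem~\ref{thm:chain}). Hence the overall worst case is exactly $1/\binom{p}{\lfloor p/2\rfloor}$, and intersectional constraints can be better by an exponential factor. For uniform utilities, the worst case exceeds the trivial guarantee of $1/2$ by $\Theta(\sqrt{p/2^p})$ (Theorem~\ref{thm:unif}).

Third, we extend the impossibility in two directions. It applies to any $o(2^p)$ constraints on unions of intersections (Theorem~\ref{thm:any}). For non-intersectional constraints, it also holds under any fixed amount of bias per group, in which case their advantage over a lottery is $O(1/\sqrt p)$ (Theorem~\ref{thm:mild}).

\subsection{Related Work}

\paragraph{Selection under implicit bias.}
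The bias model is from \cite{KR}, and its extension to overlapping groups is from \cite{CMV}. The closest work is \cite{MPV}. We take from it the idea of passing to a concave program with one variable per intersection, and the two-for-two exchange that preserves group counts. That paper also proves a version of \eqref{eq:old} for other distributions and bias functions, again for two groups. Later work studies constraints under bias for submodular objectives \cite{MV}, multiwinner voting \cite{BCHMV}, and centralized admissions \cite{CKVX}. We know of no earlier improvement of the impossibility bounds of \cite{MPV}.

\paragraph{Intersectional and non-intersectional policies.}
Carvalho, Pradelski, and Williams \cite{CPW} show that non-intersectional policies generically fail to give proportional representation. Quotas can also worsen the treatment of some intersections \cite{SLS,YGS}. Our results quantify the loss in latent utility. The correspondence between quotas and additive score bonuses, which underlies Lemma~\ref{lem:limit}, appears in \cite{MCBC}.

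\paragraph{Combinatorial tools.}
We use the greedy affine bound on a supermodular function due to Edmonds and Lov\'asz \cite{Edmonds,Lovasz} and Lubell's random chain argument \cite{Lubell}. The proof of Theorem~\ref{thm:mild} adapts Erd\H{o}s's approach to the Littlewood--Offord problem \cite{Erdos}.

\section{Model}

\subsection{Selection, Intersections, and Bias}

There are $m$ items and $p$ groups $G_1,\dots,G_p\subseteq[m]$. For $S\subseteq[p]$, the intersection $I_S$ consists of the items that belong to $G_\ell$ exactly when $\ell\in S$. The latent utilities $w_i$ are independent draws from a distribution $\cD$. Throughout, $\cD$ is an atomless distribution on $[0,\infty)$ with finite mean $\mu$. We write $\cU$ for the uniform distribution on $[0,1]$. Given $\beta\in(0,1]^p$, an item $i\in I_S$ has observed utility
\[
\widehat w_i=\beta_S w_i,\qquad\text{where }\beta_S=\prod\nolimits_{\ell\in S}\beta_\ell .
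\]

\subsection{Constraints}

A \emph{constraint family} is a list $\cF=(\cF_1,\dots,\cF_r)$ of collections of subsets of $[p]$. Lower bounds $L_1,\dots,L_r$ require at least $L_j$ selected items from $\bigcup_{S\in\cF_j}I_S$. Non-intersectional constraints are the case $r=p$ and $\cF_\ell=\{S:\ell\in S\}$. The policy maker fixes feasible bounds $L$ before the utilities are drawn, and may know $\beta$ and $\cD$. The decision maker then picks a selection $\widetilde x\in\{0,1\}^m$ of $n$ items with the largest observed utility subject to $L$.

\subsection{Utility Ratio}

Let $x^\star$ select the $n$ items of highest latent utility. The utility ratio of \cite{MPV} is
\[
R_\cD(L,\beta)=\E\big[\langle\widetilde x,w\rangle/\langle x^\star,w\rangle\big].
\]
Fix $p,\beta,\cD,\cF$, and take any sequence of instances with $m\to\infty$, $n/m\to\eta\in(0,1)$, and $|I_S|/m\to a_S>0$ for all $S$. We call $a$ the \emph{population}, and say that it is \emph{balanced} if $a_S=2^{-p}$ for all $S$. For a collection $\cC$ of sets, let $a(\cC)=\sum_{S\in\cC}a_S$. Define
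\[
\Rs_\cF(a,\eta,\beta,\cD)=\lim_{m\to\infty}\max_L R_\cD(L,\beta).
\]
Lemma~\ref{lem:limit} shows that the limit exists and does not depend on the sequence. We omit the subscript $\cF$ for non-intersectional constraints.

Let $\pi(t)=\Pr[w>t]$ for $t\in\mathbb R$, and let $F$ be the distribution function of $\cD$. The top $q$ fraction of a unit mass of items has utility
\begin{equation}\label{eq:g}
g(q)=\int_0^qF^{-1}(1-s)\,ds=\inf_{t\ge0}\big\{qt+\E(w-t)_+\big\}.
\end{equation}
The second expression is the standard variational formula for a tail mean \cite{RU}. A lottery, which selects $n$ items uniformly at random, has limiting ratio $\Rl=\eta\mu/g(\eta)$. For $\cU$ we have $g(q)=q-q^2/2$ and $\Rl=1/(2-\eta)$.

\section{Results}

\subsection{The Exact Utility Ratio for Two Groups}

For $p=2$ we abbreviate the four subsets as $\emptyset,1,2,12$.

\begin{theorem}[\textbf{Exact ratio for two groups}]\label{thm:two}
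Let $p=2$ and $\Delta=(1-\beta_1)(1-\beta_2)$. For all $a$, $\eta$, and $\beta$,
\[
\Rs(a,\eta,\beta,\cU)=1-\frac{V}{\eta(2-\eta)},
\]
where
\[
V=\min\left\{\frac{(1-\eta)^2\Delta^2}{\sum_S\beta_S^2/a_S-\Delta^2},\ \
\frac{(1-\eta)^2a_{12}}{1-a_{12}},\ \
\frac{\eta^2a_1}{1-a_1},\ \
\frac{\eta^2a_2}{1-a_2}\right\}.
\]
\end{theorem}

If all $a_S\ge\rho$, then $\sum_S\beta_S^2/a_S\le4/\rho$, and so
\[
1-\Rs\ \ge\ \frac{\rho\,\min\{\eta^2,(1-\eta)^2\Delta^2/4\}}{\eta(2-\eta)}.
\]
This loss is linear in $\rho$, and it is at least $9/(4\rho)\ge9$ times the loss in \eqref{eq:old}. The formula also identifies the worst case.

\begin{corollary}[\textbf{The $8/9$ conjecture}]\label{cor:89}
Let $p=2$, and let $V_\eta$ be the positive root of
$3V^2+(\eta^2+(1-\eta)^2)V=\eta^2(1-\eta)^2$. Then
\begin{equation}\label{eq:worst2}
\inf_{a,\beta}\Rs(a,\eta,\beta,\cU)=1-\frac{V_\eta}{\eta(2-\eta)}.
\end{equation}
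If $\eta=\frac12$ or $a$ is balanced, then $\Rs(a,\eta,\beta,\cU)\ge\frac89$. However, for $\eta=\frac38$, $a_\emptyset=a_{12}=\frac16$, $a_1=a_2=\frac13$, and $\beta_1=\beta_2=\frac1{50}$, the ratio is $\frac{23}{26}<\frac89$.
\end{corollary}

Numerically, the minimum of \eqref{eq:worst2} is about $0.8799$, attained near $\eta=0.38$.

\subsection{The Worst Case for Any Number of Groups}

A \emph{chain} is a collection of subsets of $[p]$ that is totally ordered by inclusion. Let $\chi(a)$ be the largest value of $a(\cC)$ over chains $\cC$.

\begin{theorem}[\textbf{The heaviest chain determines the worst case}]\label{thm:chain}
For every $p$ and every population $a$,
\[
\inf_{\eta,\beta,\cD}\Rs(a,\eta,\beta,\cD)=\chi(a).
\]
The infimum is approached by truncated power-law distributions with $\beta_1=\dots=\beta_p$. Consequently,
\[
\inf_{a,\eta,\beta,\cD}\Rs(a,\eta,\beta,\cD)=\binom{p}{\lfloor p/2\rfloor}^{-1}.
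\]
\end{theorem}

For $p=2,3,4,5$, the worst-case ratios are $\frac12,\frac13,\frac16,\frac1{10}$. For the balanced population the worst case is $(p+1)/2^p$. On all of these instances, intersectional constraints have limiting ratio $1$ \cite[Theorem 3.2]{MPV}.

For uniform utilities, a lottery already has ratio above $\frac12$. The next result determines how much more non-intersectional constraints can guarantee.

\begin{theorem}[\textbf{Uniform utilities and many groups}]\label{thm:unif}
Let $\theta=\sqrt{(p+1)/2^p}$. For all sufficiently large $p$,
\[
\frac12+\frac{\theta}{1600}\ \le\ \inf_{a,\eta,\beta}\Rs(a,\eta,\beta,\cU)\ \le\ \frac12+\frac\theta2 .
\]
The upper bound holds for every $p$.
\end{theorem}

\subsection{Extensions to Other Constraints and to Mild Bias}

One might hope that an intermediate policy, such as constraining all pairs of groups, closes the gap. It does not. Let $\kappa=\E(w-\mu)_+$.

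\begin{theorem}[\textbf{Exponentially many constraints are necessary}]\label{thm:any}
Let $a$ be balanced. For all $p$, $\eta$, $\cD$, and $\eps>0$, there is a $\beta$ such that, for every $r$ and every family $\cF$ of $r$ constraints,
\[
\Rs_\cF(a,\eta,\beta,\cD)\le\Rl+\frac{r+1}{2^p}\cdot\frac{\kappa}{g(\eta)}+\eps .
\]
\end{theorem}

For $\cU$ and $\eta=\frac12$, the bound is $\frac23+\frac{r+1}{3\cdot2^p}+\eps$. Thus a ratio of $1-\delta$ for all biases requires at least $(1-3\delta)2^p-1$ constraints, even if the family is chosen with knowledge of $\beta$. Upper-bound constraints are covered too, since they are lower bounds on complements.

The hard instances above use strong bias. Our last result applies, for example, when every $\beta_\ell$ equals $0.99$. Let $\Gamma=\E[(w-\mu)\ln(w/\mu)]$. For $\cU$ we have $\kappa=\frac18$ and $\Gamma=\frac14$.

\begin{theorem}[\textbf{Mild bias suffices}]\label{thm:mild}
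Let $a$ be balanced, $p\ge2$, and $\Gamma<\infty$. If $c>0$ and $\beta_\ell\le e^{-c}$ for all $\ell$, then
\[
\Rs(a,\eta,\beta,\cD)\le\Rl+\frac{1}{g(\eta)}\Big(\kappa+\frac{\kappa+\Gamma}{c}\Big)\sqrt{\frac8p}.
\]
The dependence on $p$ is optimal: for $\cU$, fixed $\eta$, and all $\beta_\ell$ equal to a fixed $b<1$, we have $\Rs=\Rl+\Theta(p^{-1/2})$.
\end{theorem}

\section{Overview of Proofs}

\paragraph{From constraints to cutoffs.}
In a large pool, a lower bound acts like an additive bonus to the observed utility. The decision maker admits an item of $I_S$ when its observed utility exceeds a cutoff $A(S)$ that is affine in the group memberships. The threshold on \emph{latent} utility is then $A(S)/\beta_S$, whereas the optimal selection uses a single threshold. So the policy maker must approximate a multiplicative function by an affine one.

\paragraph{Theorem~\ref{thm:two}.}
For uniform utilities, the loss is proportional to the variance of the selection rates across intersections. Every achievable vector of rates lies in one of five half-spaces. We show that a point of their union nearest to proportional selection is achievable.

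\paragraph{Theorem~\ref{thm:chain}.}
Two items from incomparable intersections $S,T$ can be exchanged for items from $S\cap T$ and $S\cup T$ without changing any group count. If bias is strong and seats are scarce, the decision maker always makes this exchange, and the selection collapses onto a chain. Conversely, $S\mapsto\beta_S$ has an affine majorant that is exact on any prescribed chain. It gives every intersection on that chain at least its proportional share.

\paragraph{Theorems~\ref{thm:unif}--\ref{thm:mild}.}
An intersection contributes an appreciable gain over the lottery only if $A(S)$ and $\beta_S$ have the same order of magnitude. If the $\beta_S$ lie on widely separated scales, $r+1$ parameters can match only $r+1$ of them. If bias is mild, we split the groups in two so that only a bounded gain accumulates along any chain in either half. For the lower bound in Theorem~\ref{thm:unif}, we hold the threshold at $\frac12$ on a heavy collection of neighbors of one set, and deform the other cutoffs until the right number of items is selected.

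\section{Proofs}

\subsection{Preliminaries}

Since $\cD$ is atomless, $\pi$ is continuous, and $g$ is continuous and strictly concave on $[0,1]$. For every real $t$,
\begin{equation}\label{eq:argmax}
q=\pi(t)\ \text{ is the unique maximizer of }g(q)-tq\text{ on }[0,1].
\end{equation}
A \emph{profile} is a vector $q=(q_S)_{S\subseteq[p]}$ with entries in $[0,1]$. Its \emph{size} is $\sum_Sa_Sq_S$. Let $P$ be the set of profiles of size $\eta$, and define
\[
U(q)=\sum_Sa_Sg(q_S),\qquad f(q)=\sum_Sa_S\beta_Sg(q_S),\qquad M_j(q)=\sum_{S\in\cF_j}a_Sq_S.
\]
Call $q\in P$ \emph{stable} if it maximizes $f$ over $\{y\in P:M(y)\ge M(q)\}$. By strict concavity, it is then the only maximizer.

A \emph{cutoff function} has the form
\[
A(S)=\tau-\sum\nolimits_j\lambda_j\one[S\in\cF_j],\qquad\tau\in\mathbb R,\quad\lambda_j\ge0 .
\]
Its \emph{thresholds} are $t_S=A(S)/\beta_S$, and its profile is $q^A_S=\pi(t_S)$. We say that $A$ is \emph{clearing} if $q^A$ has size $\eta$. Cutoff functions form a convex cone, and $q^A$ is continuous in $A$.

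\begin{lemma}\label{lem:limit}
The limit $\Rs_\cF$ exists, and
\[
g(\eta)\,\Rs_\cF=\sup_{q\text{ stable}}U(q)=\sup_{A\text{ clearing}}U(q^A).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Convergence of utilities.}
Couple the instances by drawing one infinite sequence of utilities for each $S$ and giving its first $|I_S|$ terms to $I_S$. The sum of the top $k$ among $N$ nonnegative numbers $w_i$ is $\inf_{t\ge0}\{kt+\sum_i(w_i-t)_+\}$. Almost surely, the empirical mean of $(w-t)_+$ in each intersection converges to $\E(w-t)_+$ for all rational $t\ge0$. The convergence is uniform in $t\geq 0$, because these functions are nonnegative and monotone, and their limit is continuous and vanishes at infinity. Fix such a sample path. By \eqref{eq:g}, $\langle x^\star,w\rangle/m\to g(\eta)$. Also, if a selection takes the top $K_S$ items of each $I_S$ and $K_S/|I_S|\to q_S$ along a subsequence, then its latent and observed utilities, divided by $m$, tend to $U(q)$ and $f(q)$. Note that $\widetilde x$ takes the top items of each intersection.

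\emph{Step 2: Limit profiles are stable.}
Take any sequence of feasible bounds $L$. Let $K$ be the vector of counts of $\widetilde x$, and suppose that $K_S/|I_S|\to q_S$ along a subsequence. Assume that $q$ is not stable, so that some $y\in P$ has $M(y)\ge M(q)$ and $f(y)>f(q)$. The vector $d_S=a_S(y_S-q_S)/2$ lies in the rational polyhedral cone
\[
\sum_Sd_S=0,\qquad\sum_{S\in\cF_j}d_S\ge0\ \ \forall j,\qquad d_S\ge0\text{ if }q_S=0,\qquad d_S\le0\text{ if }q_S=1 .
\]
The profile $q'_S=q_S+d_S/a_S$ satisfies $f(q')>f(q)$. Moreover, $q'_S>0$ whenever $q_S>0$, and $q'_S<1$ whenever $q_S<1$. Rational points are dense in the cone, so we may perturb $d$ to be rational while keeping these strict inequalities. Write $d=z/N$ with $z$ integral and $N$ a positive integer. For large $m$, the counts $K+\lfloor m/N\rfloor z$ lie between $0$ and the intersection sizes, sum to $n$, and satisfy $L$. Their normalized observed utility tends to $f(q')>f(q)$, which contradicts the optimality of $\widetilde x$.

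Hence $q$ is stable. The ratio of utilities is at most $1$, so the reverse Fatou lemma gives
\[
\limsup_m\max_LR_\cD(L,\beta)\le\sup_{q\text{ stable}}U(q)/g(\eta).
\]

\emph{Step 3: Stable profiles are achievable.}
Let $q$ be stable. Round the numbers $q_S|I_S|$ and adjust them by $o(m)$ to obtain integers $0\le K_S\le|I_S|$ with sum $n$. Set $L_j=\sum_{S\in\cF_j}K_S$. Every limit profile $y$ of $\widetilde x$ has $M(y)\ge M(q)$. It also has $f(y)\ge f(q)$, since $K$ is feasible. Thus $y=q$, and $R_\cD(L,\beta)\to U(q)/g(\eta)$ by bounded convergence. This proves the first equality.

\emph{Step 4: Cutoffs.}
Let $A$ be clearing. By \eqref{eq:argmax}, $q^A$ maximizes $f(y)-\sum_Sa_SA(S)y_S$ over all profiles. If $y\in P$ and $M(y)\ge M(q^A)$, then $\sum_Sa_SA(S)(y_S-q^A_S)\le0$, and hence $f(y)\le f(q^A)$. So $q^A$ is stable.

Conversely, let $q$ be stable, and put $q^\delta=(1-\delta)q+\delta\eta\one$ for $\delta\in(0,1)$. Let $y^\delta$ maximize $f$ over $\{y\in P:M(y)\ge M(q^\delta)\}$. A concave program with finite value, affine constraints, and a feasible point in the interior of its domain has Lagrange multipliers \cite[Theorem 28.2]{Rock}. Here the domain is the set of all profiles, and $q^\delta$ is such a point. By \eqref{eq:argmax}, the multipliers define a clearing $A$ with $y^\delta=q^A$. Every limit point $y$ of $y^\delta$ as $\delta\to0$ has $M(y)\ge M(q)$ and $f(y)\ge f(q)$. Thus $y^\delta\to q$, which proves the second equality.
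\end{proof}

We measure the gain over the lottery by
\[
\Psi(t)=g(\pi(t))-\mu\pi(t)=\E\big[(w-\mu)\one[w>t]\big].
\]
This function is continuous and nonnegative. It vanishes for $t\le0$, is nondecreasing up to its maximum $\Psi(\mu)=\kappa$, and is then nonincreasing with limit $0$. Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:gain}
\Rs_\cF=\Rl+\frac1{g(\eta)}\sup_{A\text{ clearing}}\sum_Sa_S\Psi(t_S).
\end{equation}

\begin{fact}[Lubell \cite{Lubell}]\label{fact:lubell}
If a nonnegative function on the subsets of a $k$-element set sums to at most $s$ along every maximal chain, then its total sum is at most $s\binom{k}{\lfloor k/2\rfloor}$.
\end{fact}

\begin{proof}
A uniformly random maximal chain contains $S$ with probability $\binom{k}{|S|}^{-1}\ge\binom{k}{\lfloor k/2\rfloor}^{-1}$. Take the expectation of the sum along it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

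Let $\|x\|^2=\sum_Sa_Sx_S^2$. Since $g(q)=q-q^2/2$, every $q\in P$ satisfies
\[
\frac{U(q)}{g(\eta)}=1-\frac{\|q-\eta\one\|^2}{\eta(2-\eta)}.
\]
By Lemma~\ref{lem:limit}, it suffices to show that $\|q-\eta\one\|^2\ge V$ for all stable $q$, with equality for the profile of some clearing cutoff function.

Set $v_\emptyset=v_{12}=1$ and $v_1=v_2=-1$, so that $\sum_Sv_S\beta_S=\Delta$. A function $A$ is a cutoff function exactly when $\sum_Sv_SA(S)=0$ and the numbers
\[
\lambda_1=A(\emptyset)-A(1)=A(2)-A(12),\qquad\lambda_2=A(\emptyset)-A(2)=A(1)-A(12)
\]
are nonnegative. If $\Delta=0$, then $A(S)=(1-\eta)\beta_S$ is a cutoff function with profile $\eta\one$, and we are done. Assume that $\Delta>0$.

\paragraph{Step 1: Five half-spaces.}
Moving in the direction $(v_S/a_S)_S$ preserves the size and both $M_\ell$. The derivative of $f$ in this direction is
\[
h(q)=\sum\nolimits_Sv_S\beta_S(1-q_S).
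\]
At a stable profile, either $h(q)\le0$ or the move is blocked. So the profile lies in one of the following half-spaces of the affine space $\{q\in\mathbb R^4:\sum_Sa_Sq_S=\eta\}$:
\[
E_*=\{h\le0\},\quad E_\emptyset=\{q_\emptyset\ge1\},\quad E_{12}=\{q_{12}\ge1\},\quad E_1=\{q_1\le0\},\quad E_2=\{q_2\le0\}.
\]
None of them contains $\eta\one$. We compute the projection of $\eta\one$ on each.

Let $u_S=v_S\beta_S/a_S$ and $Z=\|u-\Delta\one\|^2=\sum_S\beta_S^2/a_S-\Delta^2$. On the affine space,
\[
h(q)=(1-\eta)\Delta-\sum\nolimits_Sa_S(u_S-\Delta)(q_S-\eta).
\]
Since $\sum_Sa_S(u_S-\Delta)=0$, the projection on $E_*$ is
\begin{equation}\label{eq:proj}
q_S=\eta+\frac{(1-\eta)\Delta}{Z}(u_S-\Delta),
\end{equation}
at squared distance $(1-\eta)^2\Delta^2/Z$. The projection on any other half-space $E_S$ puts coordinate $S$ at its bound and makes the other three coordinates equal. Its squared distance is
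\begin{equation}\label{eq:dist}
D_S=\frac{(1-\eta)^2a_S}{1-a_S}\quad(S=\emptyset,12),\qquad D_S=\frac{\eta^2a_S}{1-a_S}\quad(S=1,2).
\end{equation}
As $\Delta<1$ and $Z>1/a_\emptyset-1$, the half-space $E_*$ is strictly closer than $E_\emptyset$. The squared distance to the union is therefore $V$. This proves the inequality.

\paragraph{Step 2: A nearest point is achievable.}
Let $q$ be a point of the union nearest to $\eta\one$. The segment from $\eta\one$ to $q$ meets the union only at $q$, so
\begin{equation}\label{eq:rev}
h(q)\ge0,\qquad q_\emptyset,q_{12}\le1,\qquad q_1,q_2\ge0.
\end{equation}
In each case below we give thresholds $t_S$ with $\pi(t_S)=q_S$ and $\sum_Sv_S\beta_St_S=0$. We then check that $\lambda_1,\lambda_2\ge0$ for $A(S)=\beta_St_S$.

\emph{Case A: $q$ is the projection on $E_*$.}
By \eqref{eq:proj}, $\max\{q_1,q_2\}\le\min\{q_\emptyset,q_{12}\}$. With \eqref{eq:rev}, this puts all coordinates in $[0,1]$. Take $t_S=1-q_S$, and recall that $h(q)=0$. Since $t_1,t_2\ge t_{12}\ge0$, both $\lambda_1=\beta_2(t_2-\beta_1t_{12})$ and $\lambda_2=\beta_1(t_1-\beta_2t_{12})$ are nonnegative.

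\emph{Case B: $q$ is the projection on $E_{12}$.}
Here $q_{12}=1$. The other coordinates have a common value $s\le\eta$, and $s\ge0$ by \eqref{eq:rev}. Take $t_{12}=-h(q)/\beta_{12}\le0$, and $t_S=1-s$ otherwise. Then $\lambda_\ell=(1-\beta_\ell)(1-s)\ge0$.

\emph{Case C: $q$ is the projection on $E_1$ or $E_2$.}
By symmetry, assume that $q_1=0$. The other coordinates have a common value $s\ge\eta$, and $s\le1$ by \eqref{eq:rev}. Take $t_1=1+h(q)/\beta_1\ge1$, and $t_S=1-s$ otherwise. Then $\lambda_1=\beta_2(1-\beta_1)(1-s)\ge0$ and $\lambda_2=(1-\beta_2)(1-s)\ge0$. \qed

\subsection{Proof of Corollary~\ref{cor:89}}

We showed that $V\le D_S$ for all four sets $S$. By \eqref{eq:dist}, this means that
\begin{equation}\label{eq:masses}
a_\emptyset,a_{12}\ge\frac{V}{V+(1-\eta)^2},\qquad a_1,a_2\ge\frac{V}{V+\eta^2}.
\end{equation}
Summing gives $\frac{V}{V+(1-\eta)^2}+\frac{V}{V+\eta^2}\le\frac12$, which is equivalent to $V\le V_\eta$. Conversely, define $a$ by equality in \eqref{eq:masses}, with $V_\eta$ in place of $V$. Then $D_S=V_\eta$ for all $S$. As $\beta\to0$, the first term in the definition of $V$ tends to $D_\emptyset$, so $V\to V_\eta$. This proves \eqref{eq:worst2}.

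For $\eta=\frac12$ we have $V_\eta=\frac1{12}$, which gives $\frac89$. For balanced $a$ we have $V\le\min\{\eta,1-\eta\}^2/3\le\eta(2-\eta)/9$. In the stated example, the last three terms of $V$ are $\frac{10}{128},\frac9{128},\frac9{128}$. Also $\Delta^2>0.92$ and $\sum_S\beta_S^2/a_S<6.01$, so the first term exceeds $\frac{25}{64}\cdot\frac{0.92}{5.09}>\frac9{128}$. Hence $\Rs=1-\frac9{128}\cdot\frac{64}{39}=\frac{23}{26}$. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}

\paragraph{Step 1: The ratio is at least $\chi(a)$.}
Fix $\eta,\beta,\cD$. Relabel the groups so that a heaviest chain is $\cC=\{[0],[1],\dots,[p]\}$, where $[0]=\emptyset$. Consider the cutoff function
\[
B(S)=1-\sum_{\ell\in S}(1-\beta_\ell)\beta_{[\ell-1]}.
\]
Telescoping gives $\beta_S=1-\sum_{\ell\in S}(1-\beta_\ell)\beta_{S\cap[\ell-1]}$. Since $\beta_{S\cap[\ell-1]}\ge\beta_{[\ell-1]}$, we get $B(S)\ge\beta_S>0$, and $B(S)=\beta_S$ on $\cC$.

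The size of $q^{tB}$ is continuous in $t$. It equals $1$ at $t=0$ and tends to $0$ as $t\to\infty$. Choose $t$ so that $tB$ is clearing. All coordinates of $q^{tB}$ are at most $\pi(t)$, so $\pi(t)\ge\eta$. The coordinates on $\cC$ equal $\pi(t)$. Thus $U(q^{tB})\ge a(\cC)g(\eta)$, and Lemma~\ref{lem:limit} gives $\Rs\ge\chi(a)$.

\paragraph{Step 2: Forcing the selection onto a chain.}
Fix $\eta<\min_Sa_S$ and $H>1/\eta$. Let $\cD$ have density $\frac{H}{H-1}w^{-2}$ on $[1,H]$, and let $\beta_\ell=1/(3H)$ for all $\ell$. All slopes of $g$ lie in $[1,H]$.

Let $q$ be stable. Then $q_S\le\eta/a_S<1$ for all $S$. Suppose that $q_S,q_T>0$ for incomparable sets $S,T$. Remove a small selected mass $x>0$ from each of $S$ and $T$, and add mass $x$ to each of $S\cap T$ and $S\cup T$. This preserves the size and every $M_\ell$. It increases $f$ by at least
\[
x\big(\beta_{S\cap T}-H\beta_S-H\beta_T\big)\ge x\beta_{S\cap T}/3>0,
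\]
a contradiction. Hence the support of $q$ is a chain $\cC$.

\paragraph{Step 3: The utility of a chain.}
Let $t$ satisfy $\pi(t)=\eta$. Since $\pi(t)\le1/t$, we have $\eta t\le1$. Hence $g(\eta)=\frac{H}{H-1}\ln(H/t)\ge\ln(\eta H)$. Also $\E(w-t)_+\le g(\eta)$. By \eqref{eq:g},
\[
U(q)\le\sum_{S\in\cC}a_S\big(q_St+\E(w-t)_+\big)\le1+\chi(a)g(\eta).
\]
So $\Rs\le\chi(a)+1/\ln(\eta H)$, which tends to $\chi(a)$ as $H\to\infty$.

\paragraph{Step 4: The worst population.}
Fact~\ref{fact:lubell} gives $\chi(a)\ge\binom{p}{\lfloor p/2\rfloor}^{-1}$. For the converse, spread mass $1-\delta$ evenly over the sets of size $\lfloor p/2\rfloor$, and mass $\delta$ evenly over the others. Then $\chi(a)\le\binom{p}{\lfloor p/2\rfloor}^{-1}+\delta$, and $\delta>0$ can be arbitrarily small. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

Let $\Phi(q)=\sum_Sa_Sq_S(1-q_S)$. For uniform utilities and $q\in P$,
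\begin{equation}\label{eq:phi}
\frac{U(q)}{g(\eta)}=\frac{1+\Phi(q)/\eta}{2-\eta}\ge\frac12+\frac\eta4+\frac{\Phi(q)}{2\eta}.
\end{equation}

\paragraph{Upper bound.}
Apply Theorem~\ref{thm:any}, which is proved independently in Section~\ref{sec:any}, with $r=p$ and $\eta=\theta/2$, and let $\eps\to0$. Since $\theta\le1$, the infimum is at most
\[
\frac{1+\theta^2/(4\eta)}{2-\eta}=\frac{1+\theta/2}{2-\theta/2}\le\frac12+\frac\theta2 .
\]

\paragraph{Lower bound.}
We use the following construction.

\begin{lemma}\label{lem:star}
Let $\cD=\cU$, $\eta\le\frac12$, and $I\subseteq T\subseteq[p]$. Define
\[
\mathcal N=\{T\}\cup\{T\setminus\{i\}:i\in I\},\qquad\cE=\{S:S\supseteq T\setminus I,\ \beta_S>\beta_T\}.
\]
Then some clearing $A$ satisfies $\Phi(q^A)\ge\min\{a(\mathcal N)/4,\ (\eta-a(\cE))/2\}$.
\end{lemma}

\begin{proof}
Let $B(S)=\beta_T\big(1+\sum_{i\in I\setminus S}(1/\beta_i-1)\big)$, and set
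\[
A_0(S)=\tfrac12B(S)+|(T\setminus I)\setminus S|,\qquad A_1(S)=\tfrac12B(S)-B(\emptyset)\,|S\setminus T|.
\]
Both functions are affine and nonincreasing in the indicator vector of $S$, so both are cutoff functions. Both have threshold $\frac12$ on $\mathcal N$.

If $S\not\subseteq T$, then $A_1(S)<0$. If $S\subseteq T$, then $B(S)\le\beta_T\prod_{i\in I\setminus S}\beta_i^{-1}\le\beta_S$. So all coordinates of $q^{A_1}$ are at least $\frac12$, and its size is at least $\eta$.

If $q^{A_0}$ has size at most $\eta$, then some convex combination $A$ of $A_0$ and $A_1$ is clearing. Its profile equals $\frac12$ on $\mathcal N$, so $\Phi(q^A)\ge a(\mathcal N)/4$.

Otherwise, since $A_0>0$, the function $A=sA_0$ is clearing for some $s>1$. Let $S\notin\cE$. Either $S\not\supseteq T\setminus I$, in which case $A_0(S)\ge1$, or $\beta_S\le\beta_T\le2A_0(S)$. In both cases $q^A_S\le\frac12$. Hence $\Phi(q^A)\ge\frac12\sum_{S\notin\cE}a_Sq^A_S\ge(\eta-a(\cE))/2$.
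\end{proof}

Fix $a,\eta,\beta$, and let $p$ be large. If $\eta\ge\theta$, then \eqref{eq:phi} suffices. So assume that $\eta<\theta\le\frac12$. By \eqref{eq:phi} and Lemma~\ref{lem:limit}, it is enough to find a clearing $A$ with $\Phi(q^A)\ge\theta\eta/800$.

\emph{Case A: Some $a_T$ is at least $\theta\eta$.}
Apply Lemma~\ref{lem:star} with $I=\emptyset$. Then $\cE$ is empty, and $\Phi(q^A)\ge\theta\eta/4$.

\emph{Case B: Every $a_S$ is less than $\theta\eta$.}
Since the largest $a_S$ is at least $2^{-p}$, and $\eta<\theta$, we have
\begin{equation}\label{eq:flat}
\eta>\frac{2^{-p/2}}{\sqrt{p+1}}\qquad\text{and}\qquad a_S<(p+1)2^{-p}\ \text{ for all }S.
\end{equation}
Let $k=\lfloor p/20\rfloor$, and let $J$ index the $k$ largest parameters $\beta_\ell$. By Hoeffding's inequality, at most $2^pe^{-k/8}$ sets $S$ have $|J\setminus S|<k/4$. By \eqref{eq:flat}, their total mass is at most $(p+1)e^{-k/8}\le\frac12$. Therefore
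\[
\sum_T\sum_{i\in T\cap J}a_{T\setminus\{i\}}=\sum_Sa_S|J\setminus S|\ge\frac k8 .
\]
So for some $T$, the choice $I=T\cap J$ gives $a(\mathcal N)\ge k2^{-p}/8\ge\theta^2/200$.

It remains to bound $a(\cE)$. For $S\in\cE$, put $X=T\setminus S\subseteq J$ and $Y=S\setminus T$. Then $\beta_Y>\beta_X$. This forces $|Y\setminus J|<|X|\le k$, since otherwise the choice of $J$ gives $\beta_Y\le\beta_{Y\setminus J}\le\beta_X$. Thus $S$ differs from $T$ in at most $k$ positions inside $J$ and fewer than $k$ positions outside it. By the entropy bound on binomial sums,
\[
|\cE|\le\sum_{j\le p/10}\binom pj\le2^{0.47p}.
\]
Now \eqref{eq:flat} gives $a(\cE)\le(p+1)2^{-0.53p}\le\eta/2$. Lemma~\ref{lem:star} yields $\Phi(q^A)\ge\min\{\theta^2/800,\eta/4\}\ge\theta\eta/800$. All requirements that $p$ be large are independent of $a,\eta,\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}\label{sec:any}

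Choose $0<t_-<t_+$ such that $\Psi(t)\le\eps g(\eta)$ for $t\notin[t_-,t_+]$. Let $N=2^p$, fix $0<b<t_-/(N\cdot N!\cdot t_+)$, and set $\beta_\ell=b^{2^{\ell-1}}$. The numbers $\beta_S$ are then distinct integer powers of $b$.

Take any family of $r$ constraints and any cutoff function $A$ for it. Call $S$ \emph{active} if $t_S\in[t_-,t_+]$. By \eqref{eq:gain} and $\Psi\le\kappa$, it suffices to show that at most $r+1$ sets are active.

Suppose not. Then the vectors $e_S=(1,\one[S\in\cF_1],\dots,\one[S\in\cF_r])$ of the active sets are linearly dependent. Cramer's rule, applied to a minimal dependent subfamily, gives a nontrivial relation $\sum_Sz_Se_S=0$ supported on active sets. Its coefficients are, up to sign, determinants of $0/1$ matrices of order less than $N$. So they are integers with $|z_S|\le N!$. Since $A(S)$ is linear in $e_S$, we have $\sum_Sz_SA(S)=0$. Let $T$ maximize $\beta_T$ subject to $z_T\ne0$. Then
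\[
t_-\beta_T\le|z_TA(T)|\le\sum_{S\ne T}|z_SA(S)|\le N\cdot N!\cdot t_+\,b\,\beta_T<t_-\beta_T,
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:mild}}

\paragraph{Step 1: Sums over separated thresholds.}
We can write $\Psi(t)=\E[(w-\mu)(\one[w>t]-\one[\mu>t])]$, where the integrand is nonnegative. Tonelli's theorem gives $\int_{\mathbb R}\Psi(e^x)\,dx=\Gamma$. Each superlevel set of $x\mapsto\Psi(e^x)$ is an interval, and an interval of length $s$ contains at most $1+s/\delta$ points with pairwise distances at least $\delta$. Integrating over the levels in $(0,\kappa)$, we get
\begin{equation}\label{eq:sep}
\sum\nolimits_i\Psi(e^{x_i})\le\kappa+\Gamma/\delta\qquad\text{whenever }x_{i+1}-x_i\ge\delta>0\text{ for all }i.
\end{equation}

\paragraph{Step 2: Splitting the groups.}
Fix a cutoff function $A(S)=\tau-\sum_{\ell\in S}\lambda_\ell$, and let $c_\ell=\ln(1/\beta_\ell)\ge c$. Let $\omega\ge0$ be a median of the numbers $\lambda_\ell/c_\ell$. Partition $[p]$ into sets $J_-$ and $J_+$, each of size at least $\lfloor p/2\rfloor$, such that $\lambda_\ell\le\omega c_\ell$ on $J_-$ and $\lambda_\ell\ge\omega c_\ell$ on $J_+$. Write $\Psi(t_S)=\psi_+(S)+\psi_-(S)$, where
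\[
\psi_+(S)=\Psi(t_S)\one[0<A(S)\le2\omega],\qquad\psi_-(S)=\Psi(t_S)\one[A(S)>2\omega].
\]

Consider a chain that keeps $S\setminus J_+$ fixed and adds the elements of $J_+$ one at a time. If $\omega=0$, then $\psi_+$ vanishes. Otherwise, each step lowers $A$ by at least $\omega c$, so at most $1+2/c$ members have $0<A(S)\le2\omega$. In both cases, $\psi_+$ sums to at most $\kappa(1+2/c)$ along the chain.

Now consider such a chain for $J_-$. Its members with $A(S)>2\omega$ form an initial segment. Consecutive members $S$ and $S'=S\cup\{\ell\}$ of this segment satisfy
\[
\frac{A(S)}{A(S')}=1+\frac{\lambda_\ell}{A(S')}\le1+\frac{c_\ell}2\le e^{c_\ell/2},
\qquad\text{so}\qquad\frac{t_{S'}}{t_S}=e^{c_\ell}\frac{A(S')}{A(S)}\ge e^{c/2}.
\]
By \eqref{eq:sep}, $\psi_-$ sums to at most $\kappa+2\Gamma/c$ along the chain.

\paragraph{Step 3: Averaging.}
For $k\ge\lfloor p/2\rfloor$ we have $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le(k+1)^{-1/2}\le\sqrt{2/p}$. Apply Fact~\ref{fact:lubell} to $\psi_\pm$ on the subsets of $J_\pm$, and average over $S\setminus J_\pm$. This gives
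\[
2^{-p}\sum_S\Psi(t_S)\le\sqrt{\frac2p}\Big(2\kappa+\frac{2(\kappa+\Gamma)}c\Big).
\]
The upper bound follows from \eqref{eq:gain}.

\paragraph{Step 4: Optimality.}
Let $\cD=\cU$ and $\beta_\ell=b$ for all $\ell$. Take a constant clearing cutoff $\tau>0$, so that $t_S=\tau b^{-|S|}$. Let $k$ be the integer with $\tau b^{-k}\in(b/2,1/2]$, and fix an integer $j$ with $b^j\le\min\{1/2,1-\eta\}$. Then $q_S=0$ for $|S|>k+j$, and $q_S\ge(1+\eta)/2$ for $|S|\le k-j$. Since the profile has size $\eta$, a uniformly random $S$ satisfies
\[
\Pr[|S|\le k+j]\ge\eta\qquad\text{and}\qquad\Pr[|S|\le k-j]\le\frac{2\eta}{1+\eta}<1 .
\]
Chebyshev's inequality gives $k=p/2+O(\sqrt p)$. By Stirling's formula, the sets of size $k$ have total mass $\Omega(p^{-1/2})$. Each of them has $\Psi(t_S)=t_S(1-t_S)/2\ge b/8$. So \eqref{eq:gain} gives $\Rs\ge\Rl+\Omega(p^{-1/2})$. \qed

\section{Conclusions, Limitations, and Future Work}

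With two groups and uniform utilities, the best non-intersectional constraints lose at most about $12\%$ of the optimal utility. This guarantee depends on both assumptions. With a heavy-tailed distribution, the loss for two groups can approach one half. With $p$ groups, the recovered fraction can approach $1/\binom{p}{\lfloor p/2\rfloor}$, and it is never smaller.

Our results concern the limit $m\to\infty$ with all other parameters fixed, and we do not give convergence rates. They assume independent, identically distributed utilities and multiplicative bias. The constraints that establish our lower bounds on $\Rs$ may depend on $\beta$ and $\cD$. They show that the impossibility results are tight, but a policy maker who lacks this information may do worse.

It would be interesting to know whether the ratio $\chi(a)$ can be guaranteed without knowledge of $\beta$ and $\cD$. The leading constant in Theorem~\ref{thm:unif} also remains open.

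\end{document}
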